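# Exact Power Sharing Under Voltage Constraints in Lossy Microgrids of Any Size: Local Conditions and Loss-Factor Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact proportional sharing of active and reactive power in meshed island microgrids with unequal R/X ratios, under the nonlinear quasi-static power flow model. We first derive closed-form gains from the marginal loss factors. If a sharing state passes a sparse positivity test, these gains give local exponential convergence on every connected communication graph.

We then give size-independent conditions under which a sharing state exists within the voltage limits and passes the test. For a given active power level, it is unique among states with small voltage deviations and branch angles. The conditions require all line impedance angles to lie on one side of the load angle, with a margin. They also require a grid of areas with bounded parameters, arranged for example in the plane with bounded density and tie length. Each area must nearly balance itself and carry impedance load of nearly the same power factor.

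Under these conditions, a barrier controller whose gains are scheduled by a network-wide linear solve keeps every bus within its limits under arbitrary link failures, starting from approximate sharing. It converges once the loads and a connected graph stay fixed. Finally, we show that exact sharing can be costly: one small reactive load can force line losses proportional to the size of the whole grid.

**Keywords:** Microgrid Control, Power Sharing, Voltage Regulation, Lossy Networks, Loss Factors

## 1 Introduction

The inverters of an island microgrid should share active and reactive power in proportion to their nominal values, run at nominal frequency, and keep all voltages within limits. Chang and Zhang [1] proposed a simple controller for lossy meshed networks, in which each inverter multiplies its consensus error by a local 2×2 gain.

Their analysis leaves three questions open. The first is whether a sharing state exists, since the solvability theorem they quote [2] does not prescribe the reactive powers of the inverters. The second is whether a suitable gain exists, since their design assumes the feasibility of exponentially many bilinear matrix inequalities (BMIs). The third is which initial states lead to secure convergence, since their theorem only asserts that some do.

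Other stability results for power sharing and droop control mostly assume lossless lines or a common R/X ratio [3,4,5], or linearize the power flow [6,7]. For general lossy networks, a multiplier that makes the power flow monotone can be sought by semidefinite programming [8]. Standard solvability certificates bound the flows or voltage drops needed to carry a mismatch across the whole network [9,10,11]. On a chain, the mismatch per bus that they tolerate tends to zero as the chain grows.

This paper answers the three questions under conditions that do not deteriorate with size.

- **Theorem 1** gives an explicit gain for any sharing state that passes a sparse positivity test. The gain works locally on every connected communication graph.
- **Theorem 2** proves existence and uniqueness of a sharing state, and shows that it passes the test. It assumes an angle margin and local balance, including impedance load. Corollary 1 reduces these to area-by-area conditions on grids laid out in the plane.
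- **Theorem 3** proves, under the same assumptions and with scheduled gains, security at all times from an explicit set of initial states.

The mechanism is that the lines absorb surplus power near where it arises. This effect is known for phase oscillators with non-odd coupling, from chain models and from formal and numerical lattice studies [12,13,14]. Rigorous pacemaker solutions are known for a single localized defect [15,16], and [17] studies related effects in fixed-voltage grids.

The sharing problem differs because voltage magnitudes are unknown, the coefficients are complex and irregular, and no comparison principle is available. Our main tool is an identity that removes the phase drift from the Jacobian of the full AC equations. It uses the classical loss factors [18]; related sensitivities appear in [19]. The estimates adapt the Cole–Hopf substitution, Moser's logarithmic test function [20] and Maz'ya's capacitary inequality [21]. The barrier argument follows funnel control [22].

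The results have limits. The tolerances are small and are not optimized. Convergence rates depend on the network. Unlike the gain sought in [1], ours depends on the operating point.

Section 2 formulates the problem, and Section 3 proves the main theorems. Section 4 treats the interconnection of areas and link failures. Section 5 examines the need for the assumptions and the cost of exact sharing. Section 6 concludes.

**Notation.** The imaginary unit is $\mathrm j$. Each line $e=(i,k)$ has a fixed orientation. For a bus vector $f$, write $df=f_i-f_k$ and $\langle f\rangle=(f_i+f_k)/2$, so that $d(fg)=\langle f\rangle dg+\langle g\rangle df$. Products of vectors are entrywise.

## 2 Problem Formulation

The microgrid is a connected graph on a set $\mathcal V$ of $n$ buses. The set $\mathcal V_I$ of inverter buses has at least two elements. Bus $i$ has voltage $E_ie^{\mathrm j\theta_i}$ in a frame rotating at nominal frequency, and $x_i=(\theta_i,E_i)$. As in [1], the angles are real numbers, so states that wind around a cycle are not considered.

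Line $e$ has impedance $Z_e=|Z_e|e^{\mathrm j\alpha_e}$. Bus $i$ consumes the complex power $D_i^ZE_i^2+D_i^P$. Its inverter supplies $P_i+\mathrm jQ_i$, which is zero at load buses.

Fix a reference angle $\alpha$, which will later be the angle of the impedance loads. Put

$$u_i=a_i+\mathrm jb_i=\log E_i-\mathrm j\theta_i,\qquad U_i=e^{u_i},\qquad c_e=e^{\mathrm j(\alpha_e-\alpha)}/|Z_e|.$$

The power flow equations are

$$N_i(u)+e^{-\mathrm j\alpha}D_i^Ze^{2a_i}=m_i,\tag{1}$$

where

$$N_i(u)=\bar U_i\sum_{k\sim i}c_{ik}(U_i-U_k),\qquad m_i=e^{-\mathrm j\alpha}(P_i+\mathrm jQ_i-D_i^P).$$

A *state* is a solution of (1). The inverters set $x_I=\{x_i,\ i\in\mathcal V_I\}$, and the other voltages follow from (1). Given nominal values $P_i^*,Q_i^*>0$, let $S_i=(p_i,q_i)=(P_i/P_i^*,Q_i/Q_i^*)$.

**Definition 1 (Sharing and Security).** A *sharing state* is a state at which all $S_i$ are equal. A state is *secure* if it lies in the set $\mathcal X_c$ defined by given limits on voltage magnitudes and branch angles. We also write

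$$\mathcal B(\gamma)=\{u:\ |a_i|\le\gamma\text{ at all buses},\ |db|\le\gamma\text{ on all lines}\}.$$

Let $L$ be the Laplacian of an undirected, weighted communication graph on $\mathcal V_I$, and let $\bar L=L\otimes I_2$. The controller of [1] is

$$\dot x_i=K_i\sum_kL_{ik}S_k,\qquad i\in\mathcal V_I .\tag{2}$$

The goal is to reach a sharing state with $\dot\theta\to0$ while remaining secure.

## 3 A Loss-Factor Control Framework

### 3.1 Feedback Gain Design

For a variation $z=\xi+\mathrm j\zeta$ of $u$, differentiating (1) gives $e^{-\mathrm j\alpha}(\delta P_i+\mathrm j\,\delta Q_i)=(Jz)_i$, where

$$(Jz)_i=\sum_{k\sim i}c_{ik}\bar U_iU_k(z_i-z_k)+2m_i\xi_i .$$

The real-linear map $J$ annihilates the rotation $\mathrm j\mathbf 1$. Hence there is a nonzero $\ell\in\mathbb C^n$ with $\operatorname{Im}\sum_i\ell_i(Jz)_i=0$ for all $z$. Its entries are the *loss factors*. Define

$$t_{ik}=\ell_ic_{ik}\bar U_iU_k,\qquad t_e^\pm=\tfrac12(t_{ik}\pm t_{ki}),\qquad g_e=\operatorname{Re}t_e^+,\qquad s_e=\operatorname{Im}t_e^- .$$

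The condition on $\ell$ then reads

$$\operatorname{Im}\Big[\sum_et_e^-\,dz+\sum_i\ell_im_i\operatorname{Re}z_i\Big]=0\quad\text{for all }z.\tag{3}$$

**Lemma 1.** *Let $u$ and $m$ be arbitrary, let $\ell$ satisfy (3), and let all $g_e>0$. Then*

$$\mathcal Q(z):=\operatorname{Re}\sum_i\ell_i\bar z_i(Jz)_i=\sum_eg_e\Big(d\zeta-\frac{2s_e}{g_e}\langle\xi\rangle\Big)^2+\mathcal Q_0(\xi),$$

*where*

$$\mathcal Q_0(\xi)=\sum_e\Big[g_e(d\xi)^2-\frac{4s_e^2}{g_e}\langle\xi\rangle^2\Big]+2\sum_i\operatorname{Re}(\ell_im_i)\xi_i^2 .$$

**Proof.** Collecting the two terms of each line gives

$$\mathcal Q=\sum_e\big[g_e|dz|^2+2\operatorname{Re}(t_e^-\langle\bar z\rangle dz)\big]+2\sum_i\big[\operatorname{Re}(\ell_im_i)\xi_i^2+\operatorname{Im}(\ell_im_i)\xi_i\zeta_i\big].$$

Equation (3), applied to $\mathrm jz^2$, gives

$$0=2\sum_e\operatorname{Re}(t_e^-\langle z\rangle dz)-2\sum_i\operatorname{Im}(\ell_im_i)\xi_i\zeta_i .$$

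On adding the two equations, the terms in $\xi_i\zeta_i$ cancel. The cross term of each line becomes $4\langle\xi\rangle(\operatorname{Re}t_e^-\,d\xi-s_e\,d\zeta)$. Equation (3), applied to $\mathrm j\xi^2$, shows that $\sum_e\operatorname{Re}t_e^-\langle\xi\rangle d\xi=0$. Completing the square in $d\zeta$ finishes the proof. □

**Definition 2 (Certified State).** A state is *certified* if it has loss factors such that all $g_e>0$, the form $\mathcal Q_0$ is positive definite, and $\operatorname{Re}(\ell_ie^{-\mathrm j\alpha})>0$ at all inverter buses.

The test needs one sparse null vector and one Cholesky factorization of an $n\times n$ matrix with the sparsity of the network. If $c_e$ and $e^{-\mathrm j\alpha}D_i^Z$ are all real, then $\ell=\mathbf 1$ and $\mathcal Q$ is the Hessian of the classical energy function, whose convexity is studied in [4,23]. Lemma 1 provides a substitute for that Hessian when the R/X ratios differ.

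At a certified state, put $\nu_i=\alpha-\arg\ell_i$ and define

$$K_i=-M_i^{-1},\qquad M_i=|\ell_i|\begin{bmatrix}P_i^*&0\\0&Q_i^*\end{bmatrix}\begin{bmatrix}\sin\nu_i&\cos\nu_i\\-\cos\nu_i&\sin\nu_i\end{bmatrix}\begin{bmatrix}1&0\\0&1/E_i\end{bmatrix}.\tag{4}$$

**Proposition 1.** *Near a certified state, the load bus voltages are smooth functions of $x_I$ and the loads. Let $M=\operatorname{diag}(M_i)$ and $G=(\partial S/\partial x_I)M^{-1}$. At that state, $y^TGy\ge0$ for all $y$. Equality holds only for multiples of one vector $y^0$, whose $q$-components are all negative.*

**Proof.** By Lemma 1, $\mathcal Q\ge0$, with equality only on $\mathbb R\mathrm j\mathbf 1$. If $z$ is supported on the load buses and $Jz$ vanishes there, then $\mathcal Q(z)=0$, so $z=0$. The implicit function theorem gives the first claim.

Now let $y=M\delta x_I$, and let $z$ be the resulting variation of $u$. Since $z_i=\delta E_i/E_i-\mathrm j\,\delta\theta_i$, formula (4) gives $y_i^T\delta S_i=\operatorname{Re}(\ell_i\bar z_i(Jz)_i)$. At the load buses $Jz=0$, so $y^TGy=\mathcal Q(z)$. A rotation corresponds to $y_i^0=|\ell_i|(P_i^*\sin\nu_i,\,-Q_i^*\cos\nu_i)$, and $\cos\nu_i>0$. □

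**Theorem 1.** *Let $x^*$ be a certified sharing state in the interior of $\mathcal X_c$. Use in (2) the constant gains (4) computed at $x^*$. For every connected communication graph, each solution starting sufficiently near $x^*$ remains secure and converges exponentially to a sharing state, with $\dot\theta\to0$.*

**Proof.** With $M$ held fixed, $\dot S=-G(x)\bar LS$. Every vector in the range of $\bar L$ has $q$-components summing to zero, so $y^0$ is not in that range. Hence $y^TG(x)y$ is positive definite on the range at $x^*$, and therefore on a ball around $x^*$ inside $\mathcal X_c$.

In this ball, $S^T\bar LS$ decays exponentially, and so does $\dot x$. The length of the trajectory is thus bounded by a constant times $|\bar LS(0)|$. A solution starting near $x^*$ therefore stays in the ball and converges to a point where $\bar LS=0$. □

### 3.2 Existence of Solutions

Fix $\kappa\in(0,1)$, a dispatch level $(p^0,q^0)$, and weights $w_i$ that vanish at load buses.

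**Assumption 1.** At inverter buses, $\kappa w_i\le P_i^*,Q_i^*\le w_i/\kappa$. Also $\cos\alpha\ge\kappa$, and $\cos(\alpha_e-\alpha)\ge\kappa$ on all lines. Finally, either $\sin(\alpha_e-\alpha)\ge\kappa$ on all lines, or $\sin(\alpha-\alpha_e)\ge\kappa$ on all lines.

For example, if $\alpha$ corresponds to power factor 0.95 lagging, the angle conditions with $\kappa=0.14$ allow each line its own R/X ratio in $[0,2]$.

Define the mismatch vectors

$$h^Z=e^{-\mathrm j\alpha}D^Z-w,\qquad h^P=e^{-\mathrm j\alpha}(p^0P^*+\mathrm jq^0Q^*-D^P)-w .$$

We measure them on the resistive network with conductances $|c_e|$ and shunts $\epsilon w_i$, where $0<\epsilon\le1$. Put

$$\mathcal D(f)=\sum_e|c_e||df|^2,\qquad\|f\|^2=\sum_iw_i|f_i|^2,\qquad\mathcal D_\epsilon(f)=\mathcal D(f)+\epsilon\|f\|^2 .$$

Let $[h]$ be the least constant such that, for all complex $f$ and $g$,

$$\Big|\sum_ih_if_ig_i\Big|\le[h]\sqrt{\mathcal D_\epsilon(f)\mathcal D_\epsilon(g)} .$$

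In particular, $|h_i|\le tw_i$ for all $i$ implies $[h]\le t/\epsilon$.

For a nonempty set $A$ of buses, let $\operatorname{cap}_\epsilon(A)=\min\{\mathcal D_\epsilon(\phi):\phi=1\text{ on }A\}$. This is the current drawn when $A$ is held at unit voltage, and the minimizer takes values in $[0,1]$. Define

$$\eta^2=\max\Big\{\max_A\frac{\operatorname{cap}_\epsilon(A)}{\operatorname{cap}_1(A)},\ \max_{e,\ i\in e}|Z_e|\operatorname{cap}_\epsilon(\{i\})\Big\}.$$

**Assumption 2 (Local Balance).** For some $\epsilon\in(0,1]$, we have $[h^Z]\le\delta$, $[h^P]\le\delta$ and $\eta\le\eta_0$.

Section 4 verifies this assumption area by area. The constants $\delta$ and $\eta_0$, and a radius $r$, depend only on $\kappa$. They are chosen sufficiently small in the order $r,\delta,\eta_0$. The letter $C$ denotes constants depending only on $\kappa$, and $O(r)$ denotes a complex number of modulus at most $Cr$.

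The vector $v=\mathrm je^{-\mathrm j\alpha}Q^*$ satisfies

$$\operatorname{Im}v_i\ge\kappa^2w_i,\qquad|v_i|\le w_i/\kappa .\tag{5}$$

The proofs treat the first alternative of Assumption 1, in which $\operatorname{Re}c_e\ge\kappa|c_e|$ and $\operatorname{Im}c_e\ge\kappa|c_e|$. The second reduces to it by conjugating (1) and $\ell$, and replacing $(v,\tau)$ below by $(-\bar v,-\tau)$.

For real $\phi$, let $\Gamma_\phi(f)=\sum_e|c_e|\langle\phi^2\rangle|df|^2$. We use two elementary inequalities:

$$|d(\phi^2)|\le2\langle\phi^2\rangle^{1/2}|d\phi|,\qquad\mathcal D(\phi F)\le2\Gamma_\phi(F)+2\|F\|_\infty^2\mathcal D(\phi).$$

If $|F|\le C$ and $|dF|\le C|df|$, the second one gives

$$\Big|\sum_ih_i\phi_i^2F_i\Big|\le C[h]\big(\mathcal D_\epsilon(\phi)+\Gamma_\phi(f)\big).\tag{6}$$

The following lemma is proved in Appendix A.

**Lemma 2.** *Let $g$ be real, with $|g|\le1$ and $|dg|\le|df|$. Suppose that $\Gamma_\phi(f)+\|\phi g\|^2\le C\mathcal D_\epsilon(\phi)$ for all real $\phi$. Then, with a new constant $C$,*

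$$|df|\le C\eta,\qquad|g|\le C\eta,\qquad\Gamma_\phi(f)\le C\eta^2\mathcal D_1(\phi)\ \text{ for all real }\phi .$$

**Lemma 3.** *Let $u\in\mathcal B(r)$ and real numbers $\tau_i$, $i\in\mathcal V_I$, satisfy*

$$N(u)+w(e^{2a}-1)-\tau v=h'-he^{2a},\tag{7}$$

*where $[h],[h']\le\delta'$ and $\delta'$ is small in terms of $\kappa$. Then:*

*(a) $\min_i\tau_i\le C_0\delta'\epsilon$ and $\max_i\tau_i\ge-C_0\delta'\epsilon$, where $C_0$ depends only on $\kappa$.*

*(b) If all $|\tau_i|\le\epsilon$, then $\Gamma_\phi(u)+\|\phi a\|^2\le C\mathcal D_\epsilon(\phi)$ for all real $\phi$.*

*(c) If $h=h'=0$ and $\tau$ is constant, then $\tau=0$, $a=0$, and $b$ is constant.*

**Proof.** Multiply (7) by $\bar f$, sum over the buses, and take real parts. The term $N$ contributes

$$\sum_e\big[\operatorname{Re}(c_eX_e\,\overline{df})+\operatorname{Re}(c_e\langle\bar f\rangle)|dU|^2\big],\qquad X_e=\overline{\langle U\rangle}\,dU .$$

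On $\mathcal B(r)$ we have $X_e=(1+O(r))\,du$ and $|dU|^2=(1+O(r))|du|^2$. We use three choices of $f$.

*First, take $f=\mathrm j\phi^2$.* The terms in $|dU|^2$ sum to at least $\frac\kappa2\Gamma_\phi(u)$. The terms in $X_e$ sum in modulus to at most $C\sqrt{\Gamma_\phi(u)\mathcal D(\phi)}$. Therefore

$$\tfrac\kappa4\Gamma_\phi(u)\le\sum_i\tau_i\phi_i^2\operatorname{Im}v_i+C\mathcal D(\phi)+\operatorname{Im}\sum_i\phi_i^2(h_i'-h_ie^{2a_i}).\tag{8}$$

By (6), the last sum is at most $C\delta'(\mathcal D_\epsilon(\phi)+\Gamma_\phi(u))$, and its part in $\Gamma_\phi(u)$ can be absorbed on the left. Taking $\phi=\mathbf 1$ proves the second inequality in (a). If all $|\tau_i|\le\epsilon$, we also obtain $\Gamma_\phi(u)\le C\mathcal D_\epsilon(\phi)$.

*Second, take $f=\psi^2(\beta a-\mathrm j)$,* where $\psi=e^{-\beta b/2}$ and $\beta=4/\kappa$. Since $d(\psi^2)=-2\langle\psi^2\rangle\tanh(\beta\,db/2)$, we have

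$$df=\beta\langle\psi^2\rangle\big(du+O(r)|du|\big),\qquad|\langle f\rangle|\le(1+Cr)\langle\psi^2\rangle .$$

Thus $N$ contributes at least $(4-1-Cr)\Gamma_\psi(u)\ge2\Gamma_\psi(u)$. The term $w(e^{2a}-1)$ contributes at least $\|\psi a\|^2$.

Suppose that all $\tau_i\ge0$. By (5), the term $-\tau v$ contributes

$$\sum_i\tau_i\psi_i^2(\operatorname{Im}v_i-\beta a_i\operatorname{Re}v_i)\ge\tfrac{\kappa^2}2(\min_i\tau_i)\|\psi\|^2 .$$

We also have $\mathcal D(\psi)\le\frac{\beta^2}4\Gamma_\psi(u)$. Bounding the right side of (7) by (6) therefore gives

$$\Gamma_\psi(u)+\|\psi a\|^2+\tfrac{\kappa^2}2(\min_i\tau_i)\|\psi\|^2\le C\delta'\epsilon\|\psi\|^2 .\tag{9}$$

This proves the first inequality in (a). With $\delta'=0$, part (a) and (9) prove (c).

*Third, take $f=\phi^2a$.* The term $w(e^{2a}-1)$ contributes at least $\|\phi a\|^2$. When all $|\tau_i|\le\epsilon$, every other term is bounded by $C(\Gamma_\phi(u)+\mathcal D_\epsilon(\phi))$. Together with the first step, this proves (b). □

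The next lemma shows that the loss factors are nearly real and vary slowly along lines. Their moduli may still differ greatly across a large grid.

**Lemma 4.** *Let $u\in\mathcal B(r)$ satisfy $\Gamma_\phi(u)\le C\mathcal D_\epsilon(\phi)$ for all real $\phi$, and let $[m-w]\le C\delta$. If $\delta$ and $\eta$ are small enough, then (3) has a solution with $|\arg\ell_i|\le C\eta$, all $g_e>0$, and $\mathcal Q_0$ positive definite.*

**Proof.** We first estimate a solution of a special form, and then show that such a solution exists. Suppose that (3) is solved by $\ell=e^\lambda$, with $\chi=\operatorname{Im}\lambda$ and

$$|\chi|\le r,\qquad|d\operatorname{Re}\lambda|\le r.\tag{10}$$

Put $\rho=|\ell|^{1/2}$. Then $t_e^+$ and $t_e^-$ equal $c_ee^{\langle\lambda\rangle+2\langle a\rangle}$ times $\cosh$ and $\sinh$, respectively, of $\frac12d\lambda-\mathrm j\,db$. Hence

$$t_e^+=(1+O(r))c_e\langle\rho^2\rangle,\qquad t_e^-=(1+O(r))c_e\langle\rho^2\rangle\big(\tfrac12d\lambda-\mathrm j\,db\big).\tag{11}$$

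*Step 1: the loss factors vary slowly.* Insert $z=-\mathrm j\phi^2/\bar\ell$ into (3). We have $d(1/\bar\ell)=-(1+O(r))\overline{d\lambda}/\langle\rho^2\rangle$. By (11) and Young's inequality,

$$\operatorname{Im}\sum_et_e^-dz\ge\tfrac\kappa8\Gamma_\phi(\lambda)-C\Gamma_\phi(u)-C\mathcal D(\phi).$$

Since $\operatorname{Re}z=\phi^2\sin\chi/|\ell|$, the bus terms in (3) equal

$$\|\phi\sin\chi\|^2+\operatorname{Im}\sum_i(m_i-w_i)\phi_i^2e^{\mathrm j\chi_i}\sin\chi_i .$$

Bounding the last sum by (6) gives

$$\Gamma_\phi(\lambda)+\|\phi\chi\|^2\le C\mathcal D_\epsilon(\phi).\tag{12}$$

Apply Lemma 2 to $(f,g)=(\lambda,\chi)$ and to $(u,0)$. This gives

$$|\chi|,\ |d\lambda|\le C\eta,\qquad\Gamma_\phi(\lambda)+\Gamma_\phi(u)\le C\eta^2\mathcal D_1(\phi).\tag{13}$$

*Step 2: positivity.* By (11), $g_e\ge\frac\kappa2|c_e|\langle\rho^2\rangle$. Given real $\xi$, put $\phi=\rho\xi$ and $W=\Gamma_\rho(\xi)+\|\phi\|^2$. The values of $\rho$ at the two ends of a line are comparable, so $\langle\rho^2\rangle\langle\xi\rangle^2\le C\langle\phi^2\rangle$. Consequently

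$$\mathcal D(\phi)\le2\Gamma_\rho(\xi)+C\Gamma_\phi(\lambda).$$

By (13), this implies $\mathcal D_1(\phi)\le4W$. Using (11) and (13) once more,

$$\sum_e\frac{4s_e^2}{g_e}\langle\xi\rangle^2\le C\big(\Gamma_\phi(\lambda)+\Gamma_\phi(u)\big)\le C\eta^2W .$$

By (6) and (12),

$$\sum_i\operatorname{Re}(\ell_im_i)\xi_i^2=\sum_iw_i\phi_i^2\cos\chi_i+\operatorname{Re}\sum_i(m_i-w_i)\phi_i^2e^{\mathrm j\chi_i}\ge\tfrac12\|\phi\|^2-C\delta W .$$

Therefore $\mathcal Q_0(\xi)\ge(\frac\kappa2-C\eta^2-C\delta)W$, which is positive for $\xi\ne0$.

*Step 3: existence.* Replace $(u,m)$ by $(tu,\,w+t(m-w))$ for $t\in[0,1]$. The hypotheses persist. Let $T$ be the set of $t$ for which (3) has a solution satisfying (10).

The set $T$ contains $0$, with $\ell=\mathbf 1$. It is closed, because (10) defines a compact set once we normalize $|\ell_1|=1$.

For $t\in T$, Step 2 and Lemma 1 show that $J$ has real rank $2n-1$. This rank persists for nearby $t$, since $J$ always annihilates $\mathrm j\mathbf 1$. Hence $\ell$ can be continued continuously. By (13), the inequalities (10) are strict, so $T$ is open in $[0,1]$. Thus $1\in T$. □

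Put $\sigma=\delta\epsilon$ and $C_1=C_0(1+1/\kappa)$, and define the box

$$\Omega=\{(p,q):\ |p-p^0|<\sigma,\ |q-q^0|<2C_1\sigma\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold, with constants depending only on $\kappa$.*

*(a) Every state in $\mathcal B(r)$ with all $S_i\in\bar\Omega$ lies in $\mathcal B(C\eta)$, is certified, and satisfies*

$$\min_iq_i\le q^0+C_1\sigma,\qquad\max_iq_i\ge q^0-C_1\sigma .\tag{14}$$

*(b) Up to rotation, $\mathcal B(r)$ contains exactly one sharing state with $p=p^0$. It satisfies $|q-q^0|\le C_1\sigma$, so it lies in $\mathcal B(C\eta)$ and is certified.*

**Proof.** (a) The state solves (7) with $h=h^Z$, $h'=h^P+e^{-\mathrm j\alpha}(p-p^0)P^*$ and $\tau=q-q^0$. We may take $\delta'=(1+1/\kappa)\delta$, and $|\tau_i|\le\epsilon$ when $\delta$ is small.

Lemma 3(a) gives (14). Lemmas 3(b) and 2 give $u\in\mathcal B(C\eta)$. Since $m-w=h'+\tau v$, we have $[m-w]\le C\delta$, so Lemma 4 applies. Finally, $|\arg\ell_i|\le C\eta$ and $\cos\alpha\ge\kappa$ give $\operatorname{Re}(\ell_ie^{-\mathrm j\alpha})>0$.

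(b) Consider (7) with a common value $\tau$ and $(h,h')=(th^Z,th^P)$, for $t\in[0,1]$. Normalize $b_1=0$. By Lemma 3(a), every solution in $\mathcal B(r)$ has $|\tau|\le C_1\sigma$. The solutions $(u,\tau,t)$ therefore form a compact set. By part (a), they are certified and avoid the boundary of $\mathcal B(r)$.

Each solution is nondegenerate. Indeed, suppose that $Jz=\tau'v$ with $\tau'$ real and $\operatorname{Im}z_1=0$. The definition of $\ell$ gives $\tau'\sum_i|\ell_i|Q_i^*\cos\nu_i=0$, so $\tau'=0$. Then $z\in\mathbb R\mathrm j\mathbf 1$, and hence $z=0$.

By compactness and the implicit function theorem, the number of solutions is independent of $t$. At $t=0$ it equals one, by Lemma 3(c). □

### 3.3 Convergence Under the Voltage Constraints

Theorem 2(a) converts limits on the inverter outputs into voltage limits at every bus. We enforce the output limits with the convex barrier

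$$B(p,q)=\frac{\tilde p^2}{1-\tilde p^2}+\frac{\tilde q^2}{1-\tilde q^2},\qquad\tilde p=\frac{p-p^0}{\sigma},\qquad\tilde q=\Big(\frac{|q-q^0|}{C_1\sigma}-1\Big)_+ .$$

Consider the controller

$$\dot x_i=K_i(x)\Big[\sum_kL_{ik}(t)S_k+\nabla B(S_i)\Big].\tag{15}$$

Here $K_i(x)$ is (4) evaluated at the current state, with $\sum_i|\ell_i|^2=1$. At certified states $J$ has corank one, so $\ell$ is uniquely determined and locally smooth. The bracket in (15) is local, but computing $\ell$ requires a network-wide sparse linear solve.

**Theorem 3.** *Let Assumption 1 hold. Let the loads be Lipschitz in time and satisfy Assumption 2 at all times, with fixed $w,\epsilon,p^0,q^0$. Let $L(t)$ be any bounded, piecewise constant Laplacian, connected or not. Start (15) from any state in $\mathcal B(r)$ with all $S_i\in\Omega$. Then:*

*(a) The solution exists for all time and remains in $\mathcal B(C\eta)$, with all $S_i\in\Omega$. In particular, it is always secure if $\mathcal B(C\eta)\subseteq\mathcal X_c$.*

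*(b) If the loads and a connected graph are eventually constant, the solution converges exponentially to the sharing state of Theorem 2(b), with $\dot\theta\to0$.*

**Proof.** In this proof, $C'$ denotes constants that may depend on all the data.

Up to rotation, the admissible loads and the states in $\mathcal B(r)$ with all $S_i\in\bar\Omega$ form a compact set. By Theorem 2(a), all these states are certified. The closed cone

$$\mathcal C=\{y:\ \min_iy_{i,2}\le0\le\max_iy_{i,2}\}$$

meets the line $\mathbb Ry^0$ only at the origin. Proposition 1 and compactness therefore give

$$y^TGy\ge|y|^2/C'\qquad\text{for all }y\in\mathcal C .\tag{16}$$

Let $\Psi=\sum_iB(S_i)$ and $\Phi=\frac12S^T\bar LS+\Psi$. At an inverter with minimal $q_i$, we have $(Lq)_i\le0$, and (14) gives $\partial_qB\le0$. At an inverter with maximal $q_i$, both inequalities are reversed. Hence $\nabla\Psi$ and $\nabla\Phi$ belong to $\mathcal C$.

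(a) Along the solution, $\dot S=-G\nabla\Phi$ plus a bounded term caused by the load variation. Since $\bar LS$ is bounded, (16) gives

$$\dot\Psi\le-|\nabla\Psi|^2/C'+C'|\nabla\Psi| .$$

Convexity gives $\Psi\le C'|\nabla\Psi|$, so $\Psi$ remains bounded. The outputs thus stay in a compact subset of $\Omega$, and $\dot x$ is bounded. By Theorem 2(a), the state stays in $\mathcal B(C\eta)$ and cannot reach the boundary of $\mathcal B(r)$. The solution is therefore global.

(b) Once the loads and the graph are constant, $\dot\Phi\le-|\nabla\Phi|^2/C'$. By (14), at each time there is a number $\hat q\in[\min_iq_i,\max_iq_i]$ with $|\hat q-q^0|\le C_1\sigma$.

Put $\hat S_i=(p^0,\hat q)$, so that $\Phi(\hat S)=0$ and $\nabla\Phi(\hat S)=0$. Connectivity, convexity, and the Lipschitz continuity of $\nabla\Phi$ on compact sets give

$$|S-\hat S|^2/C'\le\Phi\le|\nabla\Phi|\,|S-\hat S|,\qquad|\nabla\Phi|\le C'|S-\hat S| .$$

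Hence $\Phi$ and $|\nabla\Phi|^2$ are comparable, and both decay exponentially. So does $\dot x$. The limit has $\Phi=0$, so it is a sharing state with $p=p^0$. □

## 4 Flexible Operation of Microgrids

### 4.1 Plug-and-Play Interconnection

Partition the buses into connected *areas* $\mathcal R$, joined by tie lines. Write $w(\mathcal R)=\sum_{i\in\mathcal R}w_i$. Let $Z_{\mathcal R}$ be the largest effective resistance between two buses of $\mathcal R$, using only its internal lines with resistances $|Z_e|$.

**Definition 3 (Regular Partition).** The partition is *$\Lambda$-regular* if all $|Z_e|\le\Lambda$ and every area satisfies

$$1/\Lambda\le w(\mathcal R)\le\Lambda,\qquad Z_{\mathcal R}\le\Lambda,\qquad\sum_{\text{ties at }\mathcal R}1/|Z_e|\le\Lambda .$$

An area may contain any number of buses and any mesh of lines. Define the *imbalance*

$$\Delta=\max_{\mathcal R}\ \max_{h\in\{h^Z,h^P\}}\frac{\big|\sum_{\mathcal R}h_i\big|+Z_{\mathcal R}\big(\sum_{\mathcal R}|h_i|\big)^2}{w(\mathcal R)} .$$

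The first term is the net mismatch of an area. The second measures the loss incurred in moving power inside it. Individual buses may have large mismatches if the internal lines are strong.

Let $H$ be the unweighted graph of the areas, with Laplacian $L_H$, and put

$$T_H(\epsilon)=\min_o\,[(L_H+\epsilon I)^{-1}]_{oo} .$$

A family of graphs is *uniformly recurrent* if $\inf_HT_H(\epsilon)\to\infty$ as $\epsilon\to0$. This is a uniform version of the Green function criterion for recurrence of a random walk [24].

**Corollary 1.** *Fix $\kappa$, $\Lambda$, $\gamma>0$ and a uniformly recurrent family. There is $\Delta_0>0$ with the following property. Consider any $\Lambda$-regular microgrid that satisfies Assumption 1, has its area graph in the family, and has $\Delta\le\Delta_0$. Then Assumption 2 holds with $C\eta<\gamma$. Thus, if $\mathcal B(\gamma)\subseteq\mathcal X_c$, Theorems 1–3 apply, whatever the number of areas.*

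**Proof.** The minimum of $\phi^T(L_H+\epsilon I)\phi$ subject to $\phi_o=1$ is the reciprocal of $[(L_H+\epsilon I)^{-1}]_{oo}$. Extending the minimizer to a function that is constant on areas gives

$$\operatorname{cap}_\epsilon(\mathcal R)\le\Lambda/T_H(\epsilon).\tag{17}$$

Suppose that $A$ meets $k$ areas. The pointwise maximum of their test functions gives $\operatorname{cap}_\epsilon(A)\le k\Lambda/T_H(\epsilon)$.

Conversely, let $\phi=1$ on $A$. On each of these areas, either $\phi\ge\frac12$ throughout, or $\phi$ varies by at least $\frac12$. In both cases the area contributes at least $1/(4\Lambda)$ to $\mathcal D_1(\phi)$. It follows that

$$\eta^2\le4\Lambda^2/T_H(\epsilon).$$

Choose $\epsilon$ so that $\eta\le\eta_0$ and $C\eta<\gamma$ throughout the family.

It remains to bound $[h]$. Let $\mathcal D_\epsilon^{\mathcal R}$ be the part of $\mathcal D_\epsilon$ internal to $\mathcal R$, and let $f_{\mathcal R}$ be the $w$-weighted mean of $f$ there. For $i\in\mathcal R$,

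$$|f_{\mathcal R}|^2\le\frac{\mathcal D_\epsilon^{\mathcal R}(f)}{\epsilon\,w(\mathcal R)},\qquad|f_i-f_{\mathcal R}|^2\le Z_{\mathcal R}\mathcal D_\epsilon^{\mathcal R}(f).$$

Expand $\sum_{\mathcal R}h_if_ig_i$ around the two means, and sum over areas by the Cauchy–Schwarz inequality. This gives

$$[h]\le\Delta/\epsilon+2\sqrt{\Delta/\epsilon}+\Lambda\sqrt\Delta .$$

So $\Delta_0=\epsilon\delta^2/(3+\Lambda)^2$ suffices. □

**Remark 1.** Suppose that every ball of radius $R\ge1$ in $H$ contains at most $\Lambda R^2$ areas. For a suitable $\Lambda$, this holds when the areas lie in the plane with bounded density and bounded tie length, even if ties cross. The test function

$$\Big(1-\frac{\log(1+\operatorname{dist}(o,\cdot))}{\log(1+R)}\Big)_+,\qquad R=\epsilon^{-1/4},$$

gives $T_H(\epsilon)\ge\log(1/\epsilon)/C'$, where $C'$ depends only on $\Lambda$. These graphs are therefore uniformly recurrent.

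If balls contain at most $\Lambda R$ areas, as in chains and rings, a linear cutoff gives $T_H(\epsilon)\ge\epsilon^{-1/2}/C'$. For small $\gamma$, the resulting tolerances are $\Delta_0=e^{-C''/\gamma^2}$ and $\Delta_0=\gamma^4/C''$, respectively, with $C''$ depending on $\kappa$ and $\Lambda$.

Areas can thus be added or removed without checking any global power transfer. It is enough that the grid stays connected and that the local bounds and the growth bound persist. The loss factors must then be recomputed.

### 4.2 Loss of Communication Links

The gain (4) does not involve $L$. Theorem 1 therefore covers every fixed set of link failures that leaves the graph connected.

Suppose instead that some inverters leave the scheme and hold their outputs constant. They become load buses in (1), and $J$ and $\ell$ are unchanged. Theorem 1 then holds for the remaining inverters with the same gains, provided that their graph is connected.

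Under (15), security survives arbitrary link failures and recoveries. We do not claim convergence when the graph switches forever.

## 5 Analytical Examples

We first show that the structural assumptions cannot simply be dropped.

Consider a chain of $2n$ identical inverters on lines of a common angle $\alpha$, with impedance loads that have the same angle or are absent. Then $c_e$ is real, and the lines conserve the imaginary part of the rotated power in (1). Add constant power loads $\pm\mathrm j\Delta e^{\mathrm j\alpha}$ at each bus, with opposite signs on the two halves.

At any sharing state, the middle line carries at least $n\Delta$. This is impossible within fixed voltage limits when $n$ is large. So a size-independent tolerance fails in general without the angle margin, and also without impedance load. Recurrence is needed as well.

**Proposition 2.** *Join two copies of a connected graph $H$ by one line at a vertex $o$. Give every bus an identical inverter with $w_i=1$. Let all $|Z_e|=1$, and let the first alternative of Assumption 1 hold. Take $D^P=0$, with $D^Z=e^{\mathrm j\alpha}(1+\mathrm j\Delta)$ on the first copy and $D^Z=e^{\mathrm j\alpha}$ on the second, where $\Delta>0$ is small. If $\mathcal B(\gamma)$ contains any sharing state, then*

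$$\gamma\ge\frac1{C'\,[(L_H+\Delta I)^{-1}]_{oo}} .$$

*Here $C'$ and the required smallness of $\Delta$ depend only on $\kappa$ and the maximum degree.*

**Proof.** We must show that $\operatorname{cap}_\Delta(\{o\})\le C'\gamma$, where the capacity is computed in $H$. This capacity is bounded in terms of the degree, so we may assume that $\gamma$ is small.

At a sharing state, $m_i$ has a common value $m$, and (1) gives $|m-1|\le C'(\gamma+\Delta)$. Rescale all voltages so that $m=1+\mathrm j\tau$. The state then lies in $\mathcal B(r)$ and solves (7) with $v=\mathrm j\mathbf 1$. The flow on the joining line is at most $C_2\gamma$, where $C_2$ is an absolute constant.

Summing imaginary parts over the first copy gives $\tau|H|\ge\frac12\Delta|H|-C_2\gamma$. If $\Delta|H|\le4C_2\gamma$, the constant test function proves the claim.

Otherwise $\tau\ge\Delta/4$. Repeat the derivation of (9) on the second copy, with the joining line as the only source. This gives

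$$\Gamma_\psi(u)+\tfrac{\kappa^2}2\tau\|\psi\|^2\le C'\gamma\,\psi_o^2 .$$

Since $\mathcal D(\psi)\le C\Gamma_\psi(u)$, the test function $\psi/\psi_o$ proves the claim. □

Consequently, for a family of bounded degree that is not uniformly recurrent, these doubled networks admit no common tolerance once the security limits are tight enough. Cubes of the three-dimensional lattice and complete binary trees are examples [24].

We next quantify the cost of exact sharing.

**Proposition 3.** *Consider $\Lambda$-regular microgrids with area graphs in a uniformly recurrent family. Let the first alternative of Assumption 1 hold, and let $h^Z=h^P=0$. Add one constant power load $\mathrm jQ_o$, with $Q_o>0$, at a bus $o$. There is $\tau_0>0$, depending only on $Q_o$, $\kappa$, $\Lambda$ and the family, such that every sharing state in $\mathcal B(r)$ with $p=p^0$ satisfies*

$$q-q^0\ge\tau_0,\qquad\sum_e\frac{|dU|^2}{|Z_e|}\ge\kappa^2\tau_0\,w(\mathcal V)-Q_o .$$

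*Such a state exists when $Q_o$ is small enough, independently of the size.*

**Proof.** Existence follows from Corollary 1. With $\tau=q-q^0$, inequality (8) gives

$$Q_o\cos\alpha\;\phi_o^2\le\tau\sum_i\phi_i^2\operatorname{Im}v_i+C\mathcal D(\phi).$$

Taking $\phi=\mathbf 1$ shows that $\tau>0$. Minimizing over $\phi$ with $\phi_o=1$ and using (17) gives $\kappa Q_o\le C\Lambda/T_H(\tau)$. Uniform recurrence therefore bounds $\tau$ away from zero.

Finally, summing the imaginary parts of (7) gives

$$\sum_e\operatorname{Im}c_e\,|dU|^2=\tau\sum_i\operatorname{Im}v_i-Q_o\cos\alpha ,$$

and (5) completes the proof. □

A linear power flow model predicts that each inverter supplies a vanishing share of the extra load as the grid grows. In the nonlinear model, every inverter raises its reactive output by a fixed amount, and the total apparent line loss grows with the whole grid. This is an analogue of the binding of a weak potential in one and two dimensions [25,15].

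## 6 Conclusion

Loss factors give explicit, graph-independent gains for the controller of [1] at every certified sharing state. With an angle margin, impedance load, and local balance on a uniformly recurrent grid, a certified and secure sharing state exists at every network size. A scheduled barrier controller reaches it from approximate sharing without violating the voltage constraints.

The same losses that make exact sharing feasible can make it costly, which supports allowing small sharing errors in very large grids. Open problems include practical values of the tolerances, distributed computation of the loss factors with a closed-loop guarantee, and the effect of line dynamics.

## Appendix A: Proof of Lemma 2

Let $\phi$ be the minimizer for $\operatorname{cap}_\epsilon(\{i\})$. For each line at $i$,

$$\tfrac12|c_e||df|^2\le\Gamma_\phi(f)\le C\operatorname{cap}_\epsilon(\{i\})\le C\eta^2|c_e| .$$

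This proves the first bound. The second follows from

$$g_i^2\operatorname{cap}_1(\{i\})\le\mathcal D_1(\phi g)\le2\Gamma_\phi(f)+2\mathcal D(\phi)+\|\phi g\|^2\le C\eta^2\operatorname{cap}_1(\{i\}).$$

For the third, put $\mu_i=\frac12\sum_{e\ni i}|c_e||df|^2$, so that $\Gamma_\phi(f)=\sum_i\mu_i\phi_i^2$. Testing the hypothesis with the minimizer for $\operatorname{cap}_\epsilon(A)$ gives $\mu(A)\le C\eta^2\operatorname{cap}_1(A)$.

We now use Maz'ya's truncation argument. Replacing $\phi$ by $|\phi|$, we may assume that $\phi\ge0$. For $k\in\mathbb Z$, let

$$A_k=\{\phi\ge2^k\},\qquad\phi^{(k)}=\min\{(\phi-2^{k-1})_+,\,2^{k-1}\}.$$

Then $\phi^{(k)}=2^{k-1}$ on $A_k$, and $\sum_k\phi^{(k)}=\phi$. On each line, all the differences $d\phi^{(k)}$ have the same sign, so $\sum_k\mathcal D_1(\phi^{(k)})\le\mathcal D_1(\phi)$. Hence

$$\sum_i\mu_i\phi_i^2\le\sum_k4^{k+1}\mu(A_k)\le16C\eta^2\sum_k\mathcal D_1(\phi^{(k)})\le16C\eta^2\mathcal D_1(\phi).\qquad□$$
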